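# Learning Equilibrium Advice: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Calvano, Possnig and Tolvanen (2024) show that if a Q-learning sender and a Bayesian receiver settle down, they settle on a Nash equilibrium of a noisy cheap talk game. We give a short proof of this result. The upper limit of each Q-value solves a linear equation whose only solution is the corresponding long-run payoff. Both equilibrium conditions then follow by taking upper limits in inequalities that the players satisfy in every period. No estimate of the learning error is needed. Separate arguments extend the result to discounting and to learning rates above one.

*Keywords:* cheap talk, Q-learning, exploration, Nash equilibrium.
*JEL codes:* C72, C73, D83.

## 1 Introduction

Suppose an algorithm has advised a decision maker for a long time, and its preferred recommendations have stopped changing. The algorithm has never computed a best response. It has only averaged past rewards, many of them earned when its messages meant something else. Why should the language it ends up with be an equilibrium?

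Calvano, Possnig and Tolvanen (2024), henceforth CPT, answer this question in the model of Crawford and Sobel (1982). Their Proposition 1 says that, with enough exploration, any limit of the learning process is an equilibrium of a discrete version of the noisy talk game of Blume, Board and Kawamura (2007). We take this to be their main theorem, since it is the result that ties learning to equilibrium.

CPT first show that every state-message pair is tried infinitely often. Most of their proof then goes into estimating the distance between Q-values and limiting payoffs. They count visits, expand the updating rule into a weighted sum, cut the sum at an auxiliary date that must diverge at a suitable speed, and bound two error terms. Upper hemicontinuity of the argmax finally carries the conclusion from values to policies.

We keep the first step and replace the rest with one identity. To build intuition, notice that an update turns a value $q$ into $(1-\alpha)q+\alpha u$, where $u$ is the current reward. The values before updates and the values after updates form the same sequence, shifted by one place, so they have the same upper limit $L$. If rewards tend to $\bar u$, then

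$$L=(1-\alpha)L+\alpha\bar u,$$

and so $L=\bar u$. A message that eventually has the highest value also has the highest upper limit, and therefore the highest long-run payoff.

The ingredients are elementary, and we do not claim them as new. The use of the Borel–Cantelli lemma is CPT's, and taking upper limits in a recursion is a standard device in analysis. Our contribution is to observe that the theorem needs nothing more. The extension to discounting combines two other familiar ideas: correcting for how often each action is updated (Leslie and Collins, 2005), and summing the drift of a nonnegative process (Robbins and Siegmund, 1971).

CPT's is the only earlier proof of this statement that we know. The theorem of Watkins and Dayan (1992) concerns stationary environments and vanishing learning rates. Xu and Zhao (2026) allow constant learning rates, but study stochastic stability in pricing games. Condorelli and Furlan (2023) simulate cheap talk between two learners. In later work, Calvano, Possnig and Tolvanen (2026, Theorem 1) use a differential equation to obtain an approximate equilibrium result for a softmax learner with vanishing learning rates. That is a different algorithm, which we do not treat.

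## 2 The Model

States and messages lie in $X=M=\{0,\frac1{K-1},\dots,1\}$, where $K\ge2$, and the state is uniformly distributed. When the receiver takes action $z\in\mathbb R$ in state $x$, the payoffs are

$$U^S(z,x)=-(z-x-b)^2,\qquad U^R(z,x)=-(z-x)^2.$$

The bias $b$ is any real number.

A sender who follows a policy $s:X\to M$, but sends a uniformly random message with probability $\varepsilon$, generates messages according to

$$\mu^{s,\varepsilon}(m\mid x)=(1-\varepsilon)\mathbf 1\{m=s(x)\}+\frac{\varepsilon}{K}.$$

If the receiver uses $y:M\to\mathbb R$, player $i\in\{S,R\}$ expects

$$W^i(s,y,\varepsilon)=\frac1K\sum_{x,m}\mu^{s,\varepsilon}(m\mid x)\,U^i(y(m),x).\tag{1}$$

### 2.1 The Learning Process

Fix an arbitrary initial table $Q_0:X\times M\to\mathbb R$ and a non-increasing sequence of exploration rates $\varepsilon_t\in(0,1]$. In period $t$, the sender's *argmax-policy* satisfies

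$$m_t^*(x)\in\arg\max_m Q_t(x,m).$$

Ties may be broken by any rule that does not depend on future draws. In state $x_t$, the sender explores with probability $\varepsilon_t$, drawing $m_t$ uniformly, and otherwise sends $m_t=m_t^*(x_t)$. States, decisions to explore and exploratory messages are drawn independently of each other and across periods. Write $\mu_t=\mu^{m_t^*,\varepsilon_t}$.

The receiver plays the posterior mean

$$y_t(m)=\frac{\sum_x x\,\mu_t(m\mid x)}{\sum_x\mu_t(m\mid x)}\in[0,1],$$

which maximizes $W^R(m_t^*,\cdot\,,\varepsilon_t)$. The sender's reward from a pair $(x,m)$ is $u_t(x,m)=U^S(y_t(m),x)$, so $|u_t|\le(1+|b|)^2$. Only the visited entry of the table is updated:

$$Q_{t+1}(x_t,m_t)=(1-\alpha)Q_t(x_t,m_t)+\alpha\Big[u_t(x_t,m_t)+\delta\max_{m'}Q_t(x_{t+1},m')\Big].\tag{2}$$

The *baseline* model has $\delta=0$ and $0<\alpha\le1$, so that (2) is a weighted average of the old value and the reward. This is the setting of CPT's proposition and its proof.

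## 3 Results

### 3.1 Limits Are Equilibria

**Definition 1.** *In the noisy cheap talk game $\Gamma_K^\varepsilon(b)$, the sender chooses $s:X\to M$, the receiver chooses $y:M\to\mathbb R$, and payoffs are given by (1).*

**Proposition 1** (CPT). *In the baseline model, let $\sum_t\varepsilon_t=\infty$ and $\bar\varepsilon=\lim_t\varepsilon_t$. With probability one, if $(m_t^*,y_t)$ converges, then its limit $(\bar m,\bar y)$ is a Nash equilibrium of $\Gamma_K^{\bar\varepsilon}(b)$.*

The complete proof is in Appendix A.

The limit may be random, and convergence need not have probability one. Requiring $\varepsilon_t>0$ loses nothing, because a non-increasing, nonnegative sequence with infinite sum never reaches zero.

The case $\bar\varepsilon=0$ is included. Some messages may then have probability zero in the limit, so that Bayes' rule does not apply to them. This needs no separate treatment, because the proof passes to the limit in the receiver's payoff (1), which is continuous everywhere.

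### 3.2 Beyond the Baseline

CPT remark that discounting does not affect their results, although their proof uses $\delta=0$. They also place no explicit upper bound on $\alpha$, although their estimates use $\alpha\le1$. Either restriction can be relaxed.

**Proposition 2.** *Proposition 1 remains true if the baseline parameters are replaced by either of the following:*

1. *$0<\delta<1$ and $0<\alpha\le1$;*
2. *$\delta=0$ and $\alpha>1$.*

Appendix B proves this extension, which is not used in the proof of Proposition 1.

To see why discounting calls for a different argument, take $K=2$, $b=\varepsilon_t=0.1$ and $\delta=\frac12$. Start with $Q_0(x,x)=0$ and the other two entries equal to $-1$. Under the truthful argmax-policy, the truthful rewards are $u(0,0)=-0.0025$ and $u(1,1)=-0.0225$, and the other two rewards are below $-0.7$. By induction, the diagonal entries stay in $[-0.045,0]$ and the others stay below $-0.7$, so the policy never changes.

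Yet, almost surely, the Q-values do not converge. Each truthful report is followed by each state infinitely often, so limits $V(x)$ of the diagonal entries would satisfy $V(x)=u(x,x)+\frac12V(x')$ for all $x,x'$. This forces $V(0)=V(1)$ and then $u(0,0)=u(1,1)$, which is false.

## 4 Conclusions

A settled language is an equilibrium because upper limits preserve the sender's ranking of messages, and the upper limit of each value is the payoff of its message. The argument uses only finiteness of the state and message spaces and boundedness and continuity of the payoffs involved. Like CPT's proposition, it leaves open whether learning settles and which equilibrium it selects. Outside the baseline, we make no claim for $\delta=1$, or for $\alpha>1$ combined with $\delta>0$.

## References

Blume, Andreas, Oliver J. Board, and Kohei Kawamura, "Noisy talk," *Theoretical Economics*, 2007, *2* (4), 395–440.

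Calvano, Emilio, Clemens Possnig, and Juha Tolvanen, "Strategic Communication and Algorithmic Advice," *Working Paper*, March 16, 2024.

Calvano, Emilio, Clemens Possnig, and Juha Tolvanen, "The Algorithmic Advantage: How Reinforcement Learning Generates Rich Communication," *arXiv:2602.12035*, 2026.

Condorelli, Daniele and Massimiliano Furlan, "Cheap Talking Algorithms," *arXiv:2310.07867*, 2023.

Crawford, Vincent P. and Joel Sobel, "Strategic information transmission," *Econometrica*, 1982, *50* (6), 1431–1451.

Leslie, David S. and E. J. Collins, "Individual Q-learning in normal form games," *SIAM Journal on Control and Optimization*, 2005, *44* (2), 495–514.

Robbins, Herbert and David Siegmund, "A convergence theorem for non negative almost supermartingales and some applications," in *Optimizing Methods in Statistics*, Academic Press, 1971, 233–257.

Watkins, Christopher J. C. H. and Peter Dayan, "Q-learning," *Machine Learning*, 1992, *8*, 279–292.

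Xu, Zhang and Wei Zhao, "Memoryless Algorithmic Collusion: Sure to Fail, Slow to Fall," *arXiv:2409.01147*, version of August 2026.

## Appendix A  Proof of Proposition 1

Exploration produces a given pair $(x,m)$ in period $t$ with probability $\varepsilon_t/K^2$, independently across periods. These probabilities have infinite sum, so by the second Borel–Cantelli lemma every pair is almost surely visited infinitely often. Fix such a path on which $(m_t^*,y_t)\to(\bar m,\bar y)$.

Fix $(x,m)$ and let $L=\limsup_tQ_t(x,m)$. This is finite, because the entry is always a weighted average of its initial value and bounded rewards. Let $q_n$ be the entry just before the $n$-th visit, and $r_n$ the reward at that visit. The entry does not move between visits, so $\limsup_n q_n=L$ and

$$q_{n+1}=(1-\alpha)q_n+\alpha r_n.$$

Since $1-\alpha\ge0$ and $r_n\to U^S(\bar y(m),x)$, taking upper limits gives $L=(1-\alpha)L+\alpha U^S(\bar y(m),x)$. As $\alpha>0$,

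$$\limsup_tQ_t(x,m)=U^S(\bar y(m),x).\tag{3}$$

There are finitely many policies, so $m_t^*=\bar m$ for all large $t$. For those $t$, and all $x$, $m$ and $y$, the players' rules give

$$Q_t(x,\bar m(x))\ge Q_t(x,m),\qquad W^R(\bar m,y_t,\varepsilon_t)\ge W^R(\bar m,y,\varepsilon_t).$$

Take upper limits, using (3) in the first inequality and continuity of (1) in the second:

$$U^S\big(\bar y(\bar m(x)),x\big)\ge U^S(\bar y(m),x),\qquad W^R(\bar m,\bar y,\bar\varepsilon)\ge W^R(\bar m,y,\bar\varepsilon).\tag{4}$$

The first inequality says that $\bar m$ picks a best message in every state, so it maximizes $W^S(\cdot\,,\bar y,\bar\varepsilon)$. The second says that $\bar y$ is a best response to $\bar m$. ∎

## Appendix B  Other Specifications

The argument for the receiver's inequality in (4) does not involve $\alpha$ or $\delta$. In each part of Proposition 2, it therefore remains only to prove the sender's inequality.

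### B.1 Discounting

Suppose that play converges and the sender's inequality fails. Then there are a state $x$, messages $a\ne m$, a rational $\eta>0$ and a date $T$ such that

$$m_t^*(x)=a\quad\text{and}\quad u_t(x,m)\ge u_t(x,a)+\eta\tag{5}$$

for all $t\ge T$. There are countably many choices of $(x,a,m,\eta,T)$, so fix one. Let $A_t$ be the event that (5) holds in periods $T,\dots,t$. It suffices to show that $A=\bigcap_{t\ge T}A_t$ has probability zero.

Induction on (2) gives $|Q_t|\le B$, where $B=\max\{\|Q_0\|_\infty,(1+|b|)^2/(1-\delta)\}$. Define

$$w_t=\frac{\varepsilon_t/K}{1-\varepsilon_t+\varepsilon_t/K},\qquad Z_t=w_t\big(B+Q_t(x,a)\big)+B-Q_t(x,m).$$

The weights $w_t\in(0,1]$ are non-increasing, and $0\le Z_t\le4B$. On $A_t$, the weight offsets the different frequencies of the two messages:

$$w_t\,\mu_t(a\mid x)=\mu_t(m\mid x)=\varepsilon_t/K.$$

Let $\mathcal F_t$ be the history just before the period-$t$ exploration draws. It includes $x_t$, $Q_t$ and $m_t^*$, so $A_t\in\mathcal F_t$. Given $\mathcal F_t$, the next state is uniform and independent of $m_t$. Hence, for every message $n$,

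$$\mathbb E\big[Q_{t+1}(x,n)-Q_t(x,n)\mid\mathcal F_t\big]=\alpha\mathbf 1\{x_t=x\}\,\mu_t(n\mid x)\big[u_t(x,n)+c_t-Q_t(x,n)\big],$$

where $c_t=\frac\delta K\sum_{x'}\max_{m'}Q_t(x',m')$ does not depend on $n$. Replacing $w_{t+1}$ by $w_t$ can only raise $Z_{t+1}$, and after this replacement $c_t$ cancels. Thus, on $A_t$,

$$
\begin{aligned}
\mathbb E[Z_{t+1}-Z_t\mid\mathcal F_t]
&\le\frac{\alpha\varepsilon_t}{K}\mathbf 1\{x_t=x\}\big[u_t(x,a)-u_t(x,m)+Q_t(x,m)-Q_t(x,a)\big]\\
&\le-\frac{\alpha\eta}{K}\,\varepsilon_t\mathbf 1\{x_t=x\},
\end{aligned}
$$

where the last step uses both parts of (5). Since $A\subseteq A_{t+1}\subseteq A_t$ and $Z_{t+1}\ge0$, it follows that

$$\frac{\alpha\eta}{K}\,\mathbb E\big[\mathbf 1_A\,\varepsilon_t\mathbf 1\{x_t=x\}\big]\le\mathbb E[\mathbf 1_{A_t}Z_t]-\mathbb E[\mathbf 1_{A_{t+1}}Z_{t+1}].$$

Summed over $t\ge T$, the right side is at most $4B$. Therefore $N=\sum_{t\ge T}\varepsilon_t\mathbf 1\{x_t=x\}$ is almost surely finite on $A$. However, independence of the states and the bound $1-e^{-\varepsilon_t}\ge\varepsilon_t/2$ give

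$$\mathbb E\big[e^{-N}\big]\le\prod_{t\ge T}\Big(1-\frac{\varepsilon_t}{2K}\Big)=0.$$

So $N=\infty$ almost surely, and $\mathbf P(A)=0$. ∎

### B.2 Learning Rates Above One

When $\delta=0$ and $\alpha>1$, every update overshoots: the reward lies weakly between the old and the new value of the entry.

Fix $(x,m)$. For $t=0,3,6,\dots$, call the block $t,t+1,t+2$ *good* if the state is $x$ throughout and the messages are $m_t^*(x)$, $m$ and $m_{t+2}^*(x)$. The argmax message always has probability at least $1/K$. So, conditional on earlier blocks, a block is good with probability at least $\varepsilon_{t+1}/K^6$. These bounds have infinite sum, because $\varepsilon_t$ is non-increasing and not summable. The probability of no good block after any given date is thus at most a tail product of the factors $1-\varepsilon_{t+1}/K^6$, which is zero. Almost surely, infinitely many blocks are good.

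Take such a path on which play converges, and suppose $a=\bar m(x)\ne m$. Consider a good block that starts after the argmax-policy has settled. Within it, the entry $(x,m)$ changes only in the middle period, and it is at least $u_{t+1}(x,m)$ either before or after that update. Hence, for some $\tau\in\{t,t+2\}$,

$$Q_\tau(x,m)=Q_{\tau+1}(x,m)\ge u_{t+1}(x,m).$$

The entry $(x,a)$ is updated in period $\tau$, and it is maximal in its row both before and after. Therefore

$$u_\tau(x,a)\ge\min\{Q_\tau(x,a),Q_{\tau+1}(x,a)\}\ge u_{t+1}(x,m).$$

Letting $t\to\infty$ along good blocks gives the sender's inequality in (4). ∎
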